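\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\Kd}[1]{\mathcal{K}^{\dagger}_{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\LSE}{LSE}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The L\"owner Certificate: A Short Proof for Operator-Valued Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When actions transform a hidden state by unitary conjugation, a soft Bellman
recursion on matrices bounds the value of every policy at every hidden state.
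This \emph{L\"owner certificate} is the main theorem of Das and Das (2026). We
prove all of it from a telescoping identity and the implication
$e^x\preceq e^y\Rightarrow x\preceq y$, each established here in a few lines.
The identity handles finite horizons, infinite horizons and policy evaluation
at once. The implication gives the contraction moduli without resolvent
integrals or Duhamel's formula. The argument also removes a hypothesis: every
fixed point of the recursion is a certificate, whether or not the recursion
contracts. As supplements, we find the exact contraction modulus, and we derive
both convergence theorems of Das and Das from one elementary lemma, without
the ODE method.
\end{abstract}

\section{Introduction}\label{sec:intro}

An upper bound on the optimal value tells a controller how much it could still
gain. \citet{das2026} construct such a bound for decision processes in which
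actions rotate a latent matrix $\rho$ and rewards are linear in $\rho$. They
store a self-adjoint matrix $Q(s,a)$ for each observable state and action, and
they replace the maximum over actions by a matrix log-sum-exp $V(s)$. Their
Theorem~2 says that the normalised trace of $\rho\,Q(s,a)$ dominates the value
of any policy. We give a shorter, self-contained proof.

\paragraph{The idea in a small case.}
Take one state, two actions, scalar values and no reward. With discount
$\gamma$ and inverse temperature $\beta$, the soft recursion has
$V-Q=\beta^{-1}\log2$ and $Q=\sum_{k\ge1}\gamma^k\beta^{-1}\log2$. So $Q$ is
what every policy would earn if it were paid the \emph{slack} $V-Q$ at each
later decision. The same accounting holds for matrices, whatever rule produces
$V$ from $Q$ (Lemma~\ref{lem:slack}). If the rule is the log-sum-exp, the slack
is non-negative and $Q$ is an upper bound. If the rule is averaging over a
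policy, the slack has mean zero under that policy and $Q$ is its exact value.

\paragraph{What becomes simpler.}
The backward induction at the centre of the original proof is already short,
and our identity is that computation unrolled with the slack kept. The saving
is in the supporting results needed for the full theorem
(Table~\ref{tab:compare}). Keeping the slack makes the second induction and the
convergence of value iteration unnecessary. Comparing exponentials \emph{in the
L\"owner order} makes it unnecessary to estimate a difference of matrix
logarithms in norm.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.24\textwidth}p{0.41\textwidth}p{0.28\textwidth}@{}}
\toprule
Step & \citet{das2026} & This paper\\
\midrule
Finite-horizon bound & induction over all policies & Lemma~\ref{lem:slack}\\
$Q^\pi_t\preceq Q^\beta_t$ & a second induction (their Prop.~1) & Lemma~\ref{lem:slack}\\
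Fixed point certifies & limit of value iteration, assuming contraction & Lemma~\ref{lem:slack}, no assumption\\
\midrule
$V(s)\succeq Q(s,a)$ & operator monotonicity of $\log$, cited & Lemma~\ref{lem:log}, proved\\
Invariant ball & the same, and Russo--Dye, cited & Lemma~\ref{lem:log}\\
Commuting modulus & a scalar lemma, coordinatewise & Lemma~\ref{lem:log}\\
General modulus & resolvent integral and Duhamel's formula & Lemma~\ref{lem:log}, series for $\exp$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the certificate.}
\label{tab:compare}
\end{table}

\paragraph{Scope.}
The complete proof of the certificate is Appendix~\ref{app:cert} together with
Appendices~\ref{app:log} and~\ref{app:lse}. It uses no result of
\citet{das2026}. Proposition~\ref{prop:sharp} and Section~\ref{sec:learn} are
supplements on which it does not depend.

\paragraph{Relation to prior work.}
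The model and the three theorems below are due to \citet{das2026}, apart from
the removal of the contraction hypothesis. Theirs are the only earlier proofs
we know. Our tools are classical. The telescoping sum is the one behind
potential-based shaping \citep{ng1999} and the performance-difference lemma
\citep{kakade2002}; Das and Das use a scalar form of it for a different
purpose, in their Proposition~4. Value bounds from Bellman inequalities are
developed by \citet{wang2015}, and L\"owner-order versions for quantum decision
processes by \citet{saldi2024}. Lemma~\ref{lem:log} is the operator
monotonicity of the logarithm \citep{lowner1934,bhatia1997}, and its proof by
repeated square roots is a textbook argument. Comparing positive matrices up to
a scalar factor is the idea of the metric of \citet{thompson1963}. The matrix
log-sum-exp also serves as a L\"owner upper bound in colour morphology
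\citep{kahra2024}.

The upper bound in Proposition~\ref{prop:sharp} comes from the classical
formula for the derivative of the exponential \citep[see][]{bhatia2003}; we have
not found the matching example elsewhere. Lemma~\ref{lem:sa} is an instance of
the perturbed-state method of stochastic approximation \citep{kushner2003}.

\paragraph{Contributions.}
(1) A proof of the full certificate from two short lemmas, which extends it to
every fixed point (Theorem~\ref{thm:cert}).
(2) The exact operator-norm Lipschitz constant of the log-sum-exp
(Proposition~\ref{prop:sharp}), which Das and Das leave open after their
Proposition~6.
(3) A common proof of their two convergence theorems
(Section~\ref{sec:learn}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Operators.}
On complex $N\times N$ matrices, $\tau=\frac1N\Tr$, $\nrm\cdot$ is the operator
norm, and $x\preceq y$ means that $y-x$ is positive semidefinite. A self-adjoint
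$Y$ satisfies $Y\succeq0$ if and only if $\tau(\rho Y)\ge0$ for all
$\rho\succeq0$, since such $\rho$ are the sums of matrices $vv^*$. In particular,
\begin{equation}\label{eq:readout}
 |\tau(\rho Y)|\le\nrm Y\,\tau(\rho)\qquad(Y=Y^*,\ \rho\succeq0).
\end{equation}
For $\beta>0$ and self-adjoint $x=(x_1,\dots,x_K)$, let $\LSE_\beta(x)$ be the
self-adjoint matrix with
\begin{equation}\label{eq:lse}
 e^{\beta\LSE_\beta(x)}=\textstyle\sum_ie^{\beta x_i}.
\end{equation}

\paragraph{The decision process.}
There are finitely many observable states $s$ and $K$ actions $a$. After action
$a_k$, the next state is drawn from $P(\cdot\mid s_k,a_k)$, the latent becomes
$\rho_{k+1}=\mathcal K_{a_k}(\rho_k)$, and the reward is
$r_k=\tau(R(s_k,a_k)\rho_{k+1})$, where $\nrm{R(s,a)}\le R_{\max}$. The maps
$\mathcal K_a$ are linear. Their duals satisfy
$\tau(\rho\,\Kd a(Y))=\tau(\mathcal K_a(\rho)Y)$, and $\kappa$ is the largest of
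the induced norms $\nrm{\Kd a}$.

Except in Theorem~\ref{thm:td}, we work in the \emph{conjugation picture} (CP):
$\mathcal K_a(\rho)=U_a\rho U_a^*$ with $U_a$ unitary, and all reward and value
matrices are self-adjoint. Then $\Kd a(Y)=U_a^*YU_a$ and $\kappa=1$, and a
latent that starts positive semidefinite stays so, with constant trace.

\paragraph{Policies.}
A policy may be randomised and may use the whole history, including the latent.
It is \emph{latent-blind} if it has the form $\pi(a\mid s)$. Fix any history
that arrives at $(s,\rho)$ at step $t$, play $a$, and follow $\pi$ afterwards.
For a horizon $H$ and $\gamma\in[0,1]$, put
$q^\pi_t(s,\rho,a)=\E\sum_{k=t}^{H-1}\gamma^{k-t}r_k$, and let $q^*_t$ be the
supremum over policies. For $\gamma<1$, $q^\pi$ denotes the case $t=0$,
$H=\infty$.

\paragraph{Recursions.}
A \emph{table} is a family of matrices $Q(s,a)$ or $V(s)$. Its norm
$\nrm\cdot_{\infty,\mathrm{op}}$ is the largest norm of an entry. Define the
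backup
\[
 (\B V)(s,a)=\Kd a\Bigl(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s')\Bigr).
\]
The triangle inequality gives
\begin{equation}\label{eq:backup}
 \nrm{\B V-\B V'}_{\infty,\mathrm{op}}\le\gamma\kappa\nrm{V-V'}_{\infty,\mathrm{op}}.
\end{equation}
Write $(\LSE_\beta Q)(s)=\LSE_\beta(Q(s,\cdot))$ and, for latent-blind $\pi$,
$(\pi Q)(s)=\sum_a\pi(a\mid s)Q(s,a)$. The two finite-horizon recursions set all
tables to zero at step $H$ and, for $t<H$,
\[
 Q^\beta_t=\B V^\beta_{t+1},\quad V^\beta_t=\LSE_\beta Q^\beta_t;
 \qquad\quad
 Q^\pi_t=\B V^\pi_{t+1},\quad V^\pi_t=\pi Q^\pi_t.
\]
We write $Q^{\beta,(n)}_0$ for $Q^\beta_0$ when $H=n$. The stationary maps are
$\T_\beta Q=\B(\LSE_\beta Q)$ and $\T^\pi Q=\B(\pi Q)$. When $\gamma\kappa<1$,
$\T^\pi$ contracts by~\eqref{eq:backup}, and $Q^\pi$ denotes its fixed point.

\section{The Certificate}\label{sec:cert}

\subsection{The slack identity}

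\begin{lemma}[Slack identity]\label{lem:slack}
Let $Q_k,V_k$ $(t\le k\le n)$ be tables with $Q_k=\B V_{k+1}$ for $t\le k<n$.
Follow any policy after any history ending in $(s_t,\rho_t,a_t)=(s,\rho,a)$,
and put
\[
 Z_k=\tau\bigl(\rho_kQ_k(s_k,a_k)\bigr),\qquad
 g_k=\tau\bigl(\rho_kV_k(s_k)\bigr)-Z_k.
\]
Then
\begin{equation}\label{eq:slack}
 \tau\bigl(\rho\,Q_t(s,a)\bigr)
 =\E\Bigl[\,\sum_{k=t}^{n-1}\gamma^{k-t}(r_k+\gamma g_{k+1})+\gamma^{n-t}Z_n\Bigr].
\end{equation}
\end{lemma}

The lemma assumes no relation between $V_k$ and $Q_k$, so it applies to both
recursions and to their fixed points.

\subsection{Upper bounds for all policies}

\begin{theorem}[L\"owner certificate]\label{thm:cert}
In CP, the following hold for every policy $\pi$, all $s,a$ and all
$\rho\succeq0$. In (ii)--(iv), assume $\gamma<1$.
\begin{enumerate}
\item[(i)] For $t<H$, and after any history,
$q^\pi_t(s,\rho,a)\le q^*_t(s,\rho,a)\le\tau(\rho\,Q^\beta_t(s,a))$.
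If $\pi$ is latent-blind, then $Q^\pi_t(s,a)\preceq Q^\beta_t(s,a)$.
\item[(ii)] For all $n\ge1$,
$q^\pi(s,\rho,a)\le\tau(\rho\,Q^{\beta,(n)}_0(s,a))+\gamma^nR_{\max}\tau(\rho)/(1-\gamma)$.
\item[(iii)] Every fixed point $Q$ of $\T_\beta$ satisfies
$q^\pi(s,\rho,a)\le\tau(\rho\,Q(s,a))$.
If $\pi$ is latent-blind, then $Q^\pi(s,a)\preceq Q(s,a)$.
\item[(iv)] Let $M_\beta=(R_{\max}+\gamma\beta^{-1}\log K)/(1-\gamma)$. Then
$\T_\beta$ maps the ball $\{\nrm Q_{\infty,\mathrm{op}}\le M_\beta\}$ into
itself and is $\gamma e^{2\beta M_\beta}$-Lipschitz there. On the tables that
are diagonal in a fixed orthonormal basis (the commuting sector) it is
$\gamma$-Lipschitz, and it preserves them if all $U_a$ and $R(s,a)$ are diagonal
in that basis.
\end{enumerate}
\end{theorem}

This contains Theorem~2 of \citet{das2026}, which asserts (iii) when $\T_\beta$
contracts on the ball. The extension is never vacuous. Brouwer's theorem gives a
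fixed point for any continuous self-map of a closed finite-dimensional ball, so
by (iv) a stationary certificate exists for every $\gamma<1$.

\section{Order Estimates for the Operator Log-Sum-Exp}\label{sec:lse}

Everything the certificate needs from $\LSE_\beta$ follows from one classical
implication.

\begin{lemma}[Taking logarithms]\label{lem:log}
For self-adjoint matrices, $e^x\preceq e^y$ implies $x\preceq y$.
\end{lemma}

\begin{proposition}[Bounds and moduli]\label{prop:lse}
Let $x_i,y_i$ $(1\le i\le K)$ be self-adjoint of norm at most $M$, and let
$\varepsilon=\max_i\nrm{x_i-y_i}$. Then
\begin{enumerate}
\item[(a)] $x_i\preceq\LSE_\beta(x)\preceq(M+\beta^{-1}\log K)I$ for every $i$;
\item[(b)] $\nrm{\LSE_\beta(x)-\LSE_\beta(y)}\le L\varepsilon$, with $L=1$ if each
$x_i$ commutes with $y_i$, and $L=e^{2\beta M}$ in general.
\end{enumerate}
\end{proposition}

\begin{remark}[Why Lemma~\ref{lem:log} is proved rather than cited]
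The certificate contains it. Take one state, $H=K=2$, $\beta=\gamma=1$,
$U_a=I$, and rewards $\log A$ and $\log B$ with $A,B\succ0$. For the policy that
always plays the first action, $Q^\pi_0\preceq Q^\beta_0$ reads
$\log A\preceq\log(A+B)$.
\end{remark}

The same comparison, with a finer estimate of the exponential, gives the best
constant in (b).

\begin{proposition}[Exact modulus]\label{prop:sharp}
For $N,K\ge2$ and $M>0$, the least constant $L$ valid for all tuples in
Proposition~\ref{prop:lse}(b) is $\sinh(\beta M)/(\beta M)$. In every CP model
with $N,K\ge2$ and $0<\gamma<1$, the Lipschitz constant of $\T_\beta$ on the ball
of radius $M_\beta$ equals $\gamma\sinh(\beta M_\beta)/(\beta M_\beta)$. It
exceeds $1$ whenever $\gamma\ge3/4$.
\end{proposition}

For such discounts, $\T_\beta$ fails to contract on the full ball for every
choice of rewards and temperature. Theorem~\ref{thm:cert}(iii) still applies.

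\section{Convergence of the Sampled Updates}\label{sec:learn}

Das and Das also prove that the certificate and the tables $Q^\pi$ can be
learned from samples (their Theorems~3 and~1). They use the Robbins--Siegmund
theorem for the first result and the Borkar--Meyn ODE theorem for the second.
Both follow from the next lemma. Its only outside input is Doob's theorem that
a real martingale bounded in $L^2$ converges almost surely
\citep[Ch.~12]{williams1991}. \emph{Step sizes} are deterministic numbers
$\alpha_n\ge0$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

\begin{lemma}[Averaging random affine maps]\label{lem:sa}
Let $F$ be an affine contraction of a finite-dimensional real normed space,
with fixed point $x^*$, and let $(\mathcal F_n)$ be a filtration. Let $F_n$ be
$\mathcal F_{n+1}$-measurable affine maps with uniformly bounded coefficients
and $\E[F_n\mid\mathcal F_n]=F$. If
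\[
 x_{n+1}=x_n+\alpha_n\bigl(F_n(x_n)-x_n+b_n\bigr)
\]
and $b_n\to0$ almost surely, then $x_n\to x^*$ almost surely.
\end{lemma}

Call $(t,s,a)$ \emph{reachable} if some policy visits $s$ at step $t$ with
positive probability.

\begin{theorem}[Sampled soft update]\label{thm:sampled}
In CP with horizon $H$, at each visit to $(t,s,a)$ draw a fresh
$s'\sim P(\cdot\mid s,a)$ and set
\[
 Q_t(s,a)\leftarrow(1-\alpha)Q_t(s,a)+\alpha\,\Kd a\bigl(\hat R(s,a)+\gamma V_{t+1}(s')\bigr).
\]
Here $V_H=0$, $V_k=\LSE_\beta Q_k$ for $k<H$, and each entry runs through its own
sequence of step sizes. Suppose that, almost surely, $\hat R\to R$ and all
reachable entries are visited infinitely often. Then each reachable entry
converges to $Q^\beta_t(s,a)$ almost surely.
\end{theorem}

The convention $V_H=0$ is the one used in the original proof. Applying
$\LSE_\beta$ to $Q_H=0$ instead would shift the limit by
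$\gamma^{H-t}\beta^{-1}(\log K)I$.

\begin{theorem}[Operator temporal differences]\label{thm:td}
Let the $\mathcal K_a$ be arbitrary linear maps, and let $\pi$ be latent-blind.
(i) $\T^\pi$ is $\gamma\kappa$-Lipschitz in $\nrm\cdot_{\infty,\mathrm{op}}$. If
no $\Kd a$ increases the Hilbert--Schmidt norm $\nrm\cdot_2$, it is
$\gamma$-Lipschitz in $\max_{s,a}\nrm{Q(s,a)}_2$.
(ii) At step $n$, independently of the past, draw $(s,a)$ from a fixed law $\mu$
of full support, then $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pi(\cdot\mid s')$,
and set
\[
 Q(s,a)\leftarrow(1-\alpha_n)Q(s,a)+\alpha_n\Kd a\bigl(R(s,a)+\gamma Q(s',a')\bigr).
\]
If $\gamma\kappa<1$, the table converges to $Q^\pi$ almost surely.
\end{theorem}

\section{Conclusion}

The certificate equals a policy's return plus its accumulated slack, and the
slack is non-negative because logarithms preserve order. The same order
property gives the moduli. Contraction is not needed for a stationary
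certificate to exist or to be valid. When contraction fails, we do not prove
that the fixed point is unique or that iteration converges to it.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proofs for Section~\ref{sec:cert}}\label{app:cert}

\subsection{Proof of Lemma~\ref{lem:slack}}
\begin{proof}
Given the history through $a_k$, the latent $\rho_{k+1}$ is determined and
$s_{k+1}$ has law $P(\cdot\mid s_k,a_k)$. Since $Q_k=\B V_{k+1}$, duality gives
\[
 Z_k=r_k+\gamma\sum_{s'}P(s'\mid s_k,a_k)\,\tau\bigl(\rho_{k+1}V_{k+1}(s')\bigr),
 \quad\text{so}\quad
 \E Z_k=\E[r_k+\gamma g_{k+1}+\gamma Z_{k+1}].
\]
Multiply by $\gamma^{k-t}$ and sum over $t\le k<n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}
\begin{proof}
For $k>t$, the slack has two properties.
\begin{itemize}
\item If $V_k=\LSE_\beta Q_k$, then $g_k\ge0$, by Proposition~\ref{prop:lse}(a)
and $\rho_k\succeq0$.
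\item If $V_k=\pi Q_k$ and the latent-blind policy $\pi$ is followed, then
$\E g_k=0$, because $a_k$ has law $\pi(\cdot\mid s_k)$ given $(s_k,\rho_k)$.
\end{itemize}

(i) Use~\eqref{eq:slack} with $n=H$, where $Z_H=g_H=0$. The soft recursion gives
$\tau(\rho\,Q^\beta_t(s,a))\ge q^\pi_t(s,\rho,a)$ for every $\pi$, and hence for
the supremum. For latent-blind $\pi$, the other recursion gives
$\tau(\rho\,Q^\pi_t(s,a))=q^\pi_t(s,\rho,a)$. Since $\rho\succeq0$ is arbitrary,
$Q^\pi_t(s,a)\preceq Q^\beta_t(s,a)$.

(ii) Bound the first $n$ rewards by (i) with $H=n$. For the rest, use
$|r_k|\le R_{\max}\tau(\rho)$ from~\eqref{eq:readout}.

(iii) Repeat (i) with the constant sequences $(Q_k,V_k)=(Q,\LSE_\beta Q)$ and
$(Q^\pi,\pi Q^\pi)$, taking $t=0$ and $n\to\infty$. The term $\gamma^nZ_n$
disappears because $Z_n$ is bounded, by~\eqref{eq:readout}.

(iv) On the ball, Proposition~\ref{prop:lse}(a) gives
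$\nrm{\T_\beta Q}_{\infty,\mathrm{op}}\le R_{\max}+\gamma(M_\beta+\beta^{-1}\log K)=M_\beta$.
The moduli are Proposition~\ref{prop:lse}(b) combined with~\eqref{eq:backup}.
Sums, products, exponentials and logarithms of diagonal matrices are diagonal,
which gives the last claim.
\end{proof}

\section{Proofs for Section~\ref{sec:lse}}

\subsection{Proof of Lemma~\ref{lem:log}}\label{app:log}
\begin{proof}
Let $A,B\succ0$ with $A^2\preceq B^2$. If $(B-A)v=\lambda v$ and $v\ne0$, then
\[
 0\le v^*(B^2-A^2)v=v^*\bigl(B(B-A)+(B-A)A\bigr)v=\lambda\,v^*(A+B)v,
\]
so $\lambda\ge0$. Thus $A\preceq B$. Applying this repeatedly to $e^x\preceq e^y$
gives $e^{uy}-e^{ux}\succeq0$ for $u=\frac12,\frac14,\dots$ Divide by $u$ and let
$u\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lse}}\label{app:lse}
\begin{proof}
(a) Apply Lemma~\ref{lem:log} to
$e^{\beta x_i}\preceq e^{\beta\LSE_\beta(x)}\preceq Ke^{\beta M}I$.

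(b) It suffices to show
\begin{equation}\label{eq:compare}
 e^{\beta x_i}\preceq e^{\beta L\varepsilon}e^{\beta y_i}\qquad\text{for every }i.
\end{equation}
Indeed, summing over $i$ and applying Lemma~\ref{lem:log} gives
$\LSE_\beta(x)\preceq\LSE_\beta(y)+L\varepsilon I$, and $x$ and $y$ can be
exchanged. If $x_i$ and $y_i$ commute, \eqref{eq:compare} with $L=1$ holds entry
by entry in a common eigenbasis. In general, replacing one factor at a time
gives $\nrm{x_i^m-y_i^m}\le mM^{m-1}\varepsilon$. The exponential series and
$I\preceq e^{\beta M}e^{\beta y_i}$ then yield
\[
 e^{\beta x_i}\preceq e^{\beta y_i}+\beta\varepsilon e^{\beta M}I
 \preceq\bigl(1+\beta\varepsilon e^{2\beta M}\bigr)e^{\beta y_i}.
\]
As $1+u\le e^u$, this implies~\eqref{eq:compare} with $L=e^{2\beta M}$.
\end{proof}

The proof of the certificate is now complete.

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
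Since $\LSE_\beta(x)=\beta^{-1}\LSE_1(\beta x)$, it is enough to treat $\LSE_1$ on
matrices of norm at most $b=\beta M$. Put $L=(\sinh b)/b$.

\emph{Upper bound.} Fix $i$, and set $h=x_i-y_i$, $z=y_i+th$ and $X(t)=e^z$ for
$0\le t\le1$. Differentiating the exponential series gives
$X'=\int_0^1e^{uz}he^{(1-u)z}\,du$. With $\ad_z(h)=zh-hz$, we have
$e^{uz}he^{-uz}=e^{u\ad_z}(h)$, so
\[
 X^{-1/2}X'X^{-1/2}=\int_{-1/2}^{1/2}e^{u\ad_z}(h)\,du
 =\sum_{m\ge0}\frac{\ad_z^{2m}(h)}{4^m(2m+1)!}.
\]
The map $\ad_z$ has norm at most $2b$, so this self-adjoint matrix has norm at
most $L\varepsilon$. Hence $X'\preceq L\varepsilon X$, that is,
$(e^{-L\varepsilon t}X)'\preceq0$. Comparing $t=1$ with $t=0$
gives~\eqref{eq:compare}, which suffices.

\emph{Lower bound.} Take $N=2$; for larger $N$, append a zero block. Let
$\omega$ be a primitive $K$th root of unity, and put
\[
 x_j(\theta)=b\begin{pmatrix}\cos\theta&\omega^{-j}\sin\theta\\
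 \omega^{j}\sin\theta&-\cos\theta\end{pmatrix},\qquad j=1,\dots,K.
\]
Both $x_j$ and its derivative $x_j'$ are self-adjoint with square $b^2I$. So both
have norm $b$, and $e^{x_j}=(\cosh b)I+Lx_j$. The off-diagonal entries cancel in
$\sum_je^{x_j}$. Thus $\LSE_1(x(\theta))$ is diagonal, with second entry
$\log K+\log(\cosh b-\sinh b\cos\theta)$. At the angle with $\cos\theta=\tanh b$
and $\sin\theta=1/\cosh b$, this entry has derivative
\[
 \frac{\sinh b\,\sin\theta}{\cosh b-\sinh b\cos\theta}=\sinh b .
\]
The inputs move at speed $b$, so no constant below $L$ is valid.

\emph{The map $\T_\beta$.} The upper bound passes through~\eqref{eq:backup}. For
the lower bound, take $Q(s,a)=x_a$ and $Q'(s,a)=y_a$ at every $s$. Then
$(\T_\beta Q-\T_\beta Q')(s,a)=\gamma U_a^*(\LSE_\beta(x)-\LSE_\beta(y))U_a$.
Finally, $\gamma\ge3/4$ implies $\beta M_\beta\ge3\log2$. Since $(\sinh b)/b$
increases with $b$, the constant is then at least
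$\frac34\cdot\frac{63/16}{3\log2}=\frac{63}{64\log2}>1$.
\end{proof}

\section{Proofs for Section~\ref{sec:learn}}

\subsection{Proof of Lemma~\ref{lem:sa}}
\begin{proof}
Translate so that $x^*=0$. Then $F$ is linear, with norm $1-2c$ for some
$c\in(0,\frac12]$. Each coefficient of the partial sums of
$\sum_k\alpha_k(F_k-F)$ is a martingale bounded in $L^2$. Fix an outcome on which
this series converges and $b_n\to0$. Write its tails as
\[
 \sum_{k\ge n}\alpha_k(F_k-F)(x)=D_nx+d_n,\qquad D_n\to0,\quad d_n\to0,
\]
and put $z_n=x_n+D_nx_n+d_n$. The noise $F_n-F$ cancels in the increment:
\[
 z_{n+1}-z_n=\alpha_n(Fx_n-x_n+b_n)+D_{n+1}(x_{n+1}-x_n).
\]
For large $n$, $x_n=(I+D_n)^{-1}(z_n-d_n)=z_n+o(1+\nrm{z_n})$. Also
$x_{n+1}-x_n=\alpha_nO(1+\nrm{x_n})$. Therefore
\[
 z_{n+1}=(1-\alpha_n)z_n+\alpha_nFz_n+\alpha_n\,o(1+\nrm{z_n}).
\]
Let $\delta>0$. For large $n$ we have $\alpha_n\le1$, and the last term has norm
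at most $c\alpha_n(\delta+\nrm{z_n})$. Hence
\[
 \nrm{z_{n+1}}-\delta\le(1-c\alpha_n)\bigl(\nrm{z_n}-\delta\bigr).
\]
Since $\sum\alpha_n=\infty$, this gives $\limsup\nrm{z_n}\le\delta$. So
$z_n\to0$, and then $x_n\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampled}}
\begin{proof}
Use backward induction on $t$. Fix a reachable $(t,s,a)$ and number its updates
by $n$. Let $s'_n$ be the state sampled at update $n$, and let $\mathcal F_n$
record the history just before that draw. Apply Lemma~\ref{lem:sa} to this entry,
with the constant maps
\[
 F_n\equiv\Kd a\bigl(R(s,a)+\gamma V^\beta_{t+1}(s'_n)\bigr),\qquad
 F\equiv Q^\beta_t(s,a).
\]
The remainder is
$b_n=\Kd a\bigl((\hat R-R)(s,a)+\gamma(V_{t+1}-V^\beta_{t+1})(s'_n)\bigr)$,
evaluated at the time of update $n$. Its first part tends to zero by assumption.
Its second part vanishes if $t+1=H$. Otherwise it tends to zero by the induction
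hypothesis and Proposition~\ref{prop:lse}(b), because $s'_n$ ranges over finitely
many states that are reachable at step $t+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:td}}
\begin{proof}
(i) Each entry of $\T^\pi Q-\T^\pi Q'$ is $\gamma\Kd a$ applied to a convex
combination of entries of $Q-Q'$. This gives both bounds.

(ii) Let $F_n$ be the affine map on tables that overwrites the sampled entry
$(s,a)$ by $\Kd a(R(s,a)+\gamma Q(s',a'))$ and keeps the others. It takes finitely
many values, and the update is $Q\leftarrow Q+\alpha_n(F_n(Q)-Q)$. Its mean is
\[
 F(Q)(s,a)=(1-\mu(s,a))\,Q(s,a)+\mu(s,a)\,(\T^\pi Q)(s,a).
\]
This map fixes $Q^\pi$. By (i), its Lipschitz constant in
$\nrm\cdot_{\infty,\mathrm{op}}$ is at most $1-(1-\gamma\kappa)\min\mu<1$.
Lemma~\ref{lem:sa} applies with $b_n=0$.
\end{proof}

\end{document}
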